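# Minimax semisupervised regression in indefinite and directed latent structure networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the latent positions of a network lie on an unknown curve, and that a response observed at $s$ nodes is linear in arclength. For random dot product graphs, it is known that enough unlabeled nodes allow one to reproduce the prediction of an oracle who knows the arclengths. We show that no procedure can do this for generalized random dot product graphs or for directed graphs, and we determine what can be achieved instead. For curves of bounded curvature and bounded distortion in signature $(p,q)$, with $d=p+q$ and sufficiently many unlabeled nodes, the minimax squared prediction error is of order
$$\min\left\{\frac{pq+2}{s},\ \frac{d^{1/7}}{s^{6/7}},\ \frac1{s^{5/6}}\right\}.$$
The constants do not depend on $s$, $p$ or $q$. For directed graphs of dimension $d$, the same holds with $d(d+1)/2$ in place of $pq$. In high dimension, one negative eigenvalue is enough to slow the oracle rate $s^{-1}$ to $s^{-5/6}$.

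**Keywords:** generalized random dot product graph; directed graph; manifold learning; regression; minimax lower bound

## 1 Introduction

In a random dot product graph [1], two nodes are joined with probability equal to the inner product of their latent positions. The generalized model [2] uses an indefinite inner product, which is needed when the edge probability matrix has negative eigenvalues. Broad classes of latent position graphs can be written in this generalized form, with positions on a low dimensional set [3]. This is a principal reason for studying networks with manifold structure.

Inference on a known latent curve was developed in [4], and on an unknown curve in [5]. Acharyya, Agterberg, Trosset, Park and Priebe [6] introduced the problem studied here, in which the response at a node is linear in its arclength coordinate. Their Theorem 6 shows that, as unlabeled nodes accumulate, a prediction based on shortest paths approaches the least squares prediction based on the true arclengths. Trosset and Priebe [7] have since proved oracle guarantees for higher dimensional manifolds and general decision problems. All these guarantees concern undirected graphs with a positive definite inner product. However, [6] is motivated by the indefinite model and is applied to a directed connectome, and [5, 7] remark that their methods extend to the indefinite model.

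In that model the graph does not identify distances between latent positions [2, 8]. To our knowledge, the cost of this ambiguity for regression has not been determined. Existing minimax results concern latent positions up to their non-identifiability [9], or geodesic distances and regression when the ambient metric is known [10, 11, 12].

In this paper we determine that cost. We show that the oracle guarantee of [6] cannot be extended to indefinite or directed graphs by any method. We show that each unidentified degree of freedom of the metric costs at least as much as one more regression coefficient. Our main result gives matching upper and lower bounds for the prediction risk in every dimension and signature. The risk stops growing with the dimension at $s^{-5/6}$, although the regression function has only two derivatives, for which the usual rate is $s^{-4/5}$ [13].

A small example shows the difficulty. In signature $(1,1)$, take the curve $(\ell(u),\zeta(u))$, $u\in[0,1]$, with $\ell(u)=(1+u)/3$ and $\zeta(u)=(6u^2-6u+1)/4$. A hyperbolic rotation through an angle $\omega$ preserves every edge probability and changes the squared speed to
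$$(\ell'^2+\zeta'^2)\cosh2\omega+2\ell'\zeta'\sinh2\omega .$$
The point $u=1/2$ bisects the length of the curve only when $\omega=0$. So even an infinite graph, with noiseless responses at both endpoints, does not determine the response at $u=1/2$.

Section 2 gives background, and Section 3 describes the model and a predictor. Section 4 states the results, Section 5 relates them to the connectome example, and Section 6 concludes. The proofs are in Section 7.

## 2 Background notations, definitions and results

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$ norm of a function under the uniform probability on its interval of definition. For a function $f$ with mean $\bar f$, put $|f|_*=\|f-\bar f\|$. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$, and $\|x\|_G=(x^TGx)^{1/2}$.

The positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on the parameters $C_0,\kappa,\sigma$ of Section 3, and **never on the dimension**.

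### 2.2 Preliminaries on indefinite and directed dot product graphs

**Definition 1.** Each node has a latent position $x_i\in\mathbb R^{d'}$, which determines vectors $x_i^{\rm out},x_i^{\rm in}\in\mathbb R^d$. Given the positions, the adjacency matrix $A$ is hollow and $A_{ij}\sim\mathrm{Bernoulli}\big((x_i^{\rm out})^Tx_j^{\rm in}\big)$.

- *Undirected, with signature $(p,q)$, $p\ge1$.* Here $d'=d=p+q$, $x^{\rm out}=x$ and $x^{\rm in}=Jx$, where $J=\mathrm{diag}(I_p,-I_q)$. The matrix $A$ is symmetric, with independent entries above the diagonal.
- *Directed, with dimension $d$.* Here $d'=2d$ and $x=(x^{\rm out},x^{\rm in})$. All off-diagonal entries are independent.

The edge probabilities are invariant under a group $\mathbb G$ of linear maps. We associate with it a space $\mathcal S$ of symmetric traceless matrices, its dimension $m$, and a bound $k$ on the ranks of its members.

| | $\mathbb G$ | $\mathcal S$ | $m$ | $k$ |
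|---|---|---|---|---|
| Undirected | $\{Q:Q^TJQ=J\}$ | $\{S=S^T:JSJ=-S\}$ | $pq$ | $2\min(p,q)$ |
| Directed | $\{\mathrm{diag}(M,M^{-T})\}$ | $\{\mathrm{diag}(B,-B):B=B^T\}$ | $d(d+1)/2$ | $2d$ |

In both cases $d'k\le8m$, and $e^S\in\mathbb G$ for $S\in\mathcal S$. Conversely, every $Q\in\mathbb G$ satisfies $\|Q^{-1}\|=\|Q\|$ and $\log(Q^TQ)\in\mathcal S$. In the undirected case this follows from $Q^{-1}=JQ^TJ$. In particular $\mathrm{rank}(Q^TQ-I)\le k$.

**Definition 2.** A random position $x$ is *balanced* if the second moment matrices $\Delta_{\rm out}$ and $\Delta_{\rm in}$ of $x^{\rm out}$ and $x^{\rm in}$ are equal. It has *distortion at most $\kappa$* if $Q^{-1}x$ is balanced for some $Q\in\mathbb G$ with $\|Q\|\le\kappa$.

Spectral embedding produces a balanced configuration; see [2, 8] for such normalizations. When $q=0$, every distribution is balanced. Otherwise the balanced representation depends on how the nodes are sampled, so there is no reason for it to be the one in which the response is linear.

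**Remark 1.** Suppose that both second moment matrices are nonsingular and $\gamma^{-1}\Delta_{\rm in}\preceq\Delta_{\rm out}\preceq\gamma\Delta_{\rm in}$. Then the distortion is at most $\gamma^{1/4}$.

Indeed, let $H$ be the unique positive definite solution of $H\Delta_{\rm in}H=\Delta_{\rm out}$. Testing this identity on eigenvectors gives $\|H^{\pm1}\|^2\le\gamma$. In the directed case take $Q=\mathrm{diag}(H^{1/2},H^{-1/2})$. In the undirected case uniqueness gives $JH^{-1}J=H$, and we take $Q=H^{1/2}$.

For example, the spectral feature map [3] of a finite rank kernel is balanced under its reference measure. If nodes are sampled from a density between $g_-$ and $g_+$ relative to that measure, the distortion is at most $(g_+/g_-)^{1/4}$.

### 2.3 Manifold learning under a family of metrics

Let $\mathcal G$ denote the symmetric matrices, of the size required by the context, that satisfy
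$$\kappa^{-2}I\preceq G\preceq\kappa^2I,\qquad \mathrm{rank}(G-I)\le k .$$
For a curve $\phi$ with velocity $v=\phi'$, define
$$T_G(u)=\int_0^u\|v\|_G,\qquad H_G(u)=\int_0^u v^TGv .$$
Thus $T_G$ is arclength in the metric $G$, while $H_G$ is linear in $G$.

The localization graph on points $\hat x_1,\dots,\hat x_n$ joins $i$ and $j$ when $\|\hat x_i-\hat x_j\|<\lambda$. We give this edge the length $\|\hat x_i-\hat x_j\|_G$ and write $\hat d_G(i,j)$ for the shortest path distance. The case $G=I$ is the construction used in [5, 6, 14].

## 3 Model and Methodology

### 3.1 The prediction problem

Fix $C_0\ge4$, $\kappa>1$ and $\sigma>0$. The latent positions are $x_i=\psi(t_i)$ for $1\le i\le n$, where the $t_i$ are independent with density $g$ on $[0,L]$. We observe $A$ and
$$y_i=\alpha+\beta t_i+\epsilon_i,\qquad 1\le i\le s .$$
The errors are $N(0,\sigma^2)$, independent of each other, of the positions and of the graph. The class $\Theta$ consists of all $(\psi,g,\alpha,\beta)$ that give valid edge probabilities and satisfy the following conditions.

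- **(A1)** $\|\psi'\|=1$, $\|\psi\|\le C_0$ pointwise, $\psi'$ is $C_0$-Lipschitz, and $|t-t'|\le C_0\|\psi(t)-\psi(t')\|$.
- **(A2)** $C_0^{-1}\le g\le C_0$ and $|\alpha|,|\beta|\le C_0$.
- **(A3)** $\psi(t_1)$ has distortion at most $\kappa$.

For an unlabeled node $r>s$, the minimax risk is
$$R_{n,s}=\inf_{\tilde y_r}\ \sup_\Theta\ \mathbb E(\tilde y_r-\alpha-\beta t_r)^2 ,$$
where $\tilde y_r$ ranges over all predictors, possibly randomized. The *oracle prediction* $\hat y_r$ is the least squares line through $(t_i,y_i)_{i\le s}$, evaluated at $t_r$. Its risk is $(2+o(1))\sigma^2/s$.

**Remark 2.** Condition (A3) is automatic when $q=0$, but cannot be dropped in general. In signature $(2,1)$, the curve $(1/2,t/\sqrt2,t/\sqrt2)$ generates an Erdős–Rényi graph, which carries no information about $t_r$.

### 3.2 Prediction of responses under an unknown metric

Put
$$D=\min\{m+2,\ (sd)^{1/7},\ s^{1/6}\}.$$
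The predictor computes arclengths in every admissible metric and lets the responses choose among them. It uses $\tau=n^{-1/4}$, $\lambda=n^{-1/48}$ and $\varepsilon=C_1(D/s+\lambda^2)^{1/2}$, where $C_1$ is a sufficiently large constant. Write $\|\cdot\|_s$ for the root mean square over the labeled nodes.

**Algorithm 1.** Order the unlabeled nodes uniformly at random, and make all later choices by fixed measurable rules.

1. Set $W=AA^T/n^2$ and $\hat x_i=\sqrt n\,(W+\tau I)^{-3/4}We_i$. For a directed graph, append the corresponding vector computed from $A^T$.
2. Form the localization graph. If it is disconnected, return $0$. Otherwise let $o$ be a member of a pair maximizing $\hat d_I$.
3. Let $\hat{\mathcal F}$ consist of the functions $i\mapsto a+b\,\hat d_G(o,i)$ with $|a|\le2C_0^2$, $|b|\le C_0$ and $G\in\mathcal G$.
4. Without using the responses, choose a maximal $\varepsilon$-separated subset $\mathcal N$ of $\hat{\mathcal F}$ under $\|\cdot\|_s$.
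5. Let $\hat f$ minimize $\|y-\hat f\|_s$ over $\mathcal N$. Return $\hat f(r)$, truncated to $[-2C_0^2,2C_0^2]$.

## 4 Main results

### 4.1 The case of fixed dimension

The setting of [6] is $m=0$. Our first result shows that its oracle guarantee fails in every other case.

**Theorem 1.** *Suppose $m\ge1$. There are two models in $\Theta$ such that, for any fixed $r>s\ge3$ and any sequence of graph sizes, no sequence of predictors satisfies $\tilde y_r-\hat y_r\to0$ in probability under both.*

The loss remains visible at the scale of the oracle's own error.

**Theorem 2.** *For every fixed signature, and every fixed dimension in the directed case,*
$$\liminf_{s\to\infty}\ s\inf_{n>s}R_{n,s}\ \ge\ (m+2)\sigma^2 .$$

### 4.2 The case of arbitrary dimension

Latent position graphs with smooth kernels typically have very large rank [3], so bounds that are uniform in the dimension are of particular interest. The following is our main result.

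**Theorem 3.** *In every signature, and in every dimension in the directed case, the following hold.*

*(A) For all $n>s\ge1$, we have $R_{n,s}\ge cD/s$.*

*(B) For all $n\ge\max(2s,d)$, the risk of Algorithm 1 is at most $C(D/s+n^{-1/24})$, uniformly over $\Theta$.*

The idea behind the upper bound is as follows. The graph reveals the balanced curve $\phi$. Every candidate regression function satisfies $f''=(\phi'')^Tw$ for some Lipschitz vector function $w$. Thus the rough factor of $f''$ is known, and only the Lipschitz factor must be learned. The map $w\mapsto f''$ is Hilbert–Schmidt on the Sobolev space $H^1$, with norm bounded independently of the dimension. This is worth half a derivative, and turns $s^{-4/5}$ into $s^{-5/6}$.

For the lower bound, we build a curve with $K$ slowly varying coordinates of one sign and $M$ rapidly varying coordinates of the other. Each of the $KM$ pairs is active on its own interval. Hyperbolic rotations then encode of order $KM$ bits in the arclength without changing the graph.

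**Corollary 1.** *Suppose $n\ge\max(2s,d,s^{24})$. Then $R_{n,s}\asymp D/s$. In particular, for directed graphs and for signature $p=q$,*
$$R_{n,s}\asymp\begin{cases}s^{-5/6},&s\le d^6,\\ d^{1/7}s^{-6/7},&d^6\le s\le d^{13},\\ d^2/s,&s\ge d^{13}.\end{cases}$$
*In signature $(d,0)$ the risk is of order $1/s$ for every $d$. In signature $(d-1,1)$ it is of order $\min(d/s,\ s^{-5/6})$.*

## 5 Application

The *Drosophila* network analyzed in [6] is directed, and is embedded using three left and three right singular vectors. Hence $d=3$ and $m=6$. By Theorem 2, the worst-case risk in this model is asymptotically at least $8\sigma^2/s$. Matching the oracle's accuracy therefore takes at least four times as many labeled neurons, however large the connectome is.

This is a statement about the model and not a reanalysis of the data. It does not affect the level of the $F$-test in [6], because the responses are independent of the graph when $\beta=0$. It does show that treating the learned coordinates as the true regressors requires a further assumption, such as balance.

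## 6 Conclusion

In an indefinite or directed network, the unlabeled nodes determine the latent curve up to a linear map, and the labels must supply the metric. We have found the resulting minimax risk up to constants that do not depend on the dimension.

Our bounds are sharp in $s$ and in the signature. We have not optimized the term $n^{-1/24}$, and we do not claim that the constant in Theorem 2 is attained uniformly over $\Theta$. Algorithm 1 searches a large net, and we make no claim about its running time. The corresponding rates for smoother curves and for higher dimensional manifolds remain to be found.

## 7 Appendix

### 7.1 Two preliminary lemmas

Let $\ell(u)=(1+u)/3$, and let $\phi_\circ$ be the segment with $\phi_\circ^{\rm out}=\phi_\circ^{\rm in}=\ell e_1$. Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$.

**Lemma 1.** *There is a constant $\eta_0>0$ with the following property. Suppose that $\phi(u_1)$ is balanced, and that $\phi-\phi_\circ$ and its first two derivatives have norm at most $\eta_0$ at every point. Let $S\in\mathcal S$ with $\|S\|\le\eta_0$, and let $|\alpha|,|\beta|\le C_0$. Then*
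$$x_i=e^{S/2}\phi(u_i),\qquad t_i=T_{e^S}(u_i)$$
*defines a model in $\Theta$, with regression function $f=\alpha+\beta T_{e^S}$ in the variable $u$.*

*For fixed $\phi$, every predictor yields an estimator $\check f$, based only on $(u_i,y_i)_{i\le s}$, such that $\mathbb E\|\check f-f\|^2$ is at most the predictor's risk in each of these models.*

**Proof.** The segment has norm below $1$, no curvature, chord-to-arc ratio $1$, arclength density $3$ or $3/\sqrt2$, and edge probabilities in $[1/9,4/9]$. The curve $e^{S/2}\phi$ is within $C\eta_0$ of it in $C^2$, so (A1) and (A2) hold for small $\eta_0$. Condition (A3) holds once $e^{\eta_0/2}\le\kappa$.

Truncate the predictor to $[-2C_0^2,2C_0^2]$, which cannot increase its risk. Put
$$\check f(u)=\mathbb E[\tilde y_r\mid (u_i,y_i)_{i\le s},\ u_r=u].$$
The conditional law of $A$ here does not depend on $(\alpha,\beta,S)$, so $\check f$ is an estimator. Jensen's inequality gives the claim. ∎

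**Lemma 2.** *Let $h_1,h_2$ be $C^1$ functions on an interval of length at most $C$. Suppose $h_1'=\omega h_2'$, where $c\le|\omega|\le C$ and $\omega$ is $C$-Lipschitz. Then $|h_1|_*\asymp|h_2|_*$.*

**Proof.** We may assume that $h_2$ has mean zero. Integration by parts gives $h_1(u)=\text{const}+\omega(u)h_2(u)-\int_0^u\omega'h_2$. Hence $|h_1|_*\le C\|h_2\|$. For the reverse inequality use $1/\omega$. ∎

### 7.2 Proofs of Theorems 1 and 2

Let $P_j$ be the Legendre polynomial of degree $1+3^j$, orthonormalized on $[0,1]$. In the undirected case take
$$\phi=(\ell,\eta P_1,\dots,\eta P_{d-1}).$$
In the directed case take this as $\phi^{\rm out}$, and put
$$\phi^{\rm in}=(c_\eta\ell+\eta P_d,\ \eta P_{d+1},\dots,\eta P_{2d-1}),\qquad c_\eta=(1-\eta^2/\|\ell\|^2)^{1/2}.$$
By orthogonality, $\phi(u_1)$ is balanced. Lemma 1 applies when $\eta>0$ is small enough, depending on $d$.

The coordinates of $v=\phi'$ have degrees $0,3,9,\dots,3^{d'-1}$, so the products $v_jv_l$ with $j\le l$ have distinct degrees. Therefore, for symmetric $Z$,
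$$v^TZv\equiv0\quad\Longrightarrow\quad Z=0.\tag{1}$$

**Proof of Theorem 1.** Take $\alpha=0$, $\beta=1$, and the two models given by $0$ and by a small nonzero $S\in\mathcal S$. Since $S$ is traceless, $e^S$ is not a multiple of $I$. By (1), $T_{e^S}$ is not an affine function of $T_I$.

The two laws of $(u,A,y)$ are mutually absolutely continuous. Their likelihood ratio is a function of $(u_i,y_i)_{i\le s}$ that does not depend on $n$. So convergence in probability under one law implies it under the other. If a predictor converged to the oracle in both models, the two oracle predictions would thus be equal almost surely.

Given $u$, the vector $y$ has a positive density, and each oracle is linear in $y$ with coefficients
$$\frac1s+\frac{(t_r-\bar t)(t_i-\bar t)}{\sum_{j\le s}(t_j-\bar t)^2}.$$
These coefficients would have to agree in the two models. Almost surely they are a nonconstant affine function of $t_i$. Hence the points $(T_I(u_i),T_{e^S}(u_i))$, $i=1,2,3$, would be collinear almost surely. By continuity $T_{e^S}$ would be affine in $T_I$, a contradiction. ∎

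**Proof of Theorem 2.** At $(\alpha,\beta,S)=(0,1,0)$, the derivative of $\alpha+\beta T_{e^S}$ in the direction $(a,b,S)$ is
$$u\mapsto a+\int_0^u\frac{v^T(bI+S/2)v}{\|v\|}.$$
By (1) and $\mathrm{tr}\,S=0$, this vanishes only in the zero direction. We can therefore choose affine coordinates $\vartheta\in\mathbb R^{m+2}$ in which
$$f_\vartheta=f_0+\sum_j\vartheta_jh_j+O(\|\vartheta\|^2),$$
with $h_1,\dots,h_{m+2}$ orthonormal. In this proof the remainder terms may depend on $d$.

Give the $\vartheta_j$ independent priors with density $w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$, where $w=s^{-1/3}$. On this cube, the Fisher information for $\vartheta_j$ in one pair $(u_i,y_i)$ is $I_j=(1+o(1))/\sigma^2$ uniformly. The van Trees inequality [15] bounds the Bayes risk for $\vartheta_j$ below by
$$(s\sup I_j+\pi^2/w^2)^{-1}=(1+o(1))\sigma^2/s .$$
Take $\check f$ from Lemma 1 and set $\check\vartheta_j=\langle\check f-f_0,h_j\rangle$. Bessel's inequality gives $\|\check\vartheta-\vartheta\|\le\|\check f-f_\vartheta\|+O(s^{-2/3})$. Summing the lower bounds over $j$ proves the theorem, uniformly in $n$. ∎

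### 7.3 Proof of Theorem 3(A)

Two models that differ only by $s^{-1/2}$ in $\alpha$ have Kullback–Leibler divergence $1/(2\sigma^2)$. The two-point bound [17] gives $R_{n,s}\ge c/s$. We may therefore assume that $D$ exceeds a large constant. We first treat undirected graphs, where now $q\ge1$.

**Step 1: choice of sizes.** If $p\ge2$, let $d_-\le d_+$ be the numbers $p-1$ and $q$ in increasing order. If $p=1$, let $d_-=1$ and $d_+=q$. In both cases $d_-d_+\ge pq/2$ and $d_+\ge d/3$. Put
$$M=\min(d_+,\lfloor D\rfloor),\qquad K=\min(d_-,\lfloor D/M\rfloor),\qquad N=KM .$$
Then
$$K\le M,\qquad D/6\le N\le D,\qquad N^7\le3sM.\tag{2}$$
Indeed, if $M=\lfloor D\rfloor$, then $K=1$ and $N^6\le s$. Otherwise $M=d_+$, so $N^7\le sd\le3sM$, and either $N\ge D/2$ or $N=d_-d_+\ge D/6$.

For a small constant $c_1$, define
$$\theta^2=\frac{c_1N^7}{sM}\le3c_1,\qquad \rho=\theta M^{1/2}N^{-3}=\Big(\frac{c_1N}{s}\Big)^{1/2}.$$

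**Step 2: the curve.** Fix a smooth function $\Phi$, compactly supported in $(0,1)$, with $\Phi'=1$ on $[1/4,3/4]$ and $\int\Phi=\int x\Phi(x)\,dx=0$. The two moment conditions can be arranged by modifying $\Phi$ inside $(0,1/4)$.

Divide $[0,1]$ into $K$ equal blocks. Divide the middle half of each block into $M$ cells of length $h=1/(2N)$. Let $u_{jl}$ be the left endpoint of cell $l$ in block $j$, and put $\Phi_{jl}(u)=\Phi((u-u_{jl})/h)$. Define slow and fast coordinates by
$$\xi_j(u)=\eta K^{-2}\Phi(Ku-j+1)\quad(j\le K),\qquad \zeta_l(u)=\eta h^2\sum_{j\le K}\Phi_{jl}(u)\quad(l\le M).$$

The first coordinate of $\phi$ is $\ell$. If $p\ge2$, place the $\xi_j$ among the $d_-$ remaining coordinates of one sign, and the $\zeta_l$ among the $d_+$ of the other sign. If $p=1$, then $K=1$, and we instead let $\xi_1=\ell$ be the first coordinate and place the $\zeta_l$ among the negative ones. In either case $\xi_j'=\eta'/K$ on the cells of block $j$, where $\eta'$ is $\eta$ or $1/3$. Set the unused coordinates to zero.

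The coordinates are pairwise orthogonal in $L^2$. Coordinates of the same kind have disjoint supports, every bump is orthogonal to affine functions, and each $\xi_j$ is affine on every cell. So $\phi(u_1)$ is balanced. At any point at most one slow and one fast bump are active, so Lemma 1 applies for a small constant $\eta$.

The construction can also be made of full rank. Fill the unused coordinates with small disjoint copies of $\Phi$ near $u=0$, where the other bumps vanish. The argument below is unchanged.

**Step 3: the metrics.** At least half of the $K\times M$ sign matrices $\Sigma$ satisfy $\|\Sigma\|\le C\sqrt M$ [16, Theorem 4.4.5]. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign matrices. Greedy selection therefore gives at least $e^{N/8}/2$ matrices that obey the norm bound and pairwise differ in at least $N/4$ entries.

For each of them put $B=\theta\Sigma/\sqrt M$. On the slow and fast coordinates, let
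$$Z=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad G_\Sigma=(I+Z^2)^{1/2}+Z=\exp(\operatorname{arsinh}Z),$$
extending $Z$ by zero elsewhere. Since $\operatorname{arsinh}$ is odd, $\operatorname{arsinh}Z\in\mathcal S$. Its norm is at most $C\theta\le\eta_0$ when $c_1$ is small.

Let $a_j$ and $b_l$ be the slow and fast diagonal entries of $G_\Sigma-I$. We have $I\preceq(I+Z^2)^{1/2}\preceq I+Z^2/2$, and $BB^T$ and $B^TB$ have the same nonzero eigenvalues. Hence
$$0\le a_j\le\theta^2,\qquad0\le b_l\le\theta^2K/M,\qquad\sum_ja_j=\sum_lb_l.\tag{3}$$

Differences in these diagonal entries would accumulate along the curve and make the models easy to distinguish. We control them by classifying the matrices according to the integers $\lfloor a_j/\rho\rfloor$ and $\lfloor b_l\sqrt M/\theta\rfloor$. As $\theta\le1$ and $N\le M^2$, the number of classes is at most
$$(1+M^6)^K(1+K/\sqrt M)^M\le\exp\{K\log(1+M^6)+K\sqrt M\}\le e^{N/32}.$$
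The last step uses that $M\ge\sqrt{D/6}$ is large. So some class contains at least $e^{N/16}$ matrices. For any two of its members, the differences satisfy
$$|\Delta a_j|\le\rho,\qquad|\Delta b_l|\le\theta/\sqrt M,\qquad\Big|\sum_l\Delta b_l\Big|\le K\rho,\tag{4}$$
where the last inequality uses (3).

**Step 4: distances.** Take distinct $\Sigma,\Sigma'$ in this class. By disjointness of supports,
$$(H_{G_\Sigma}-H_{G_{\Sigma'}})(u)=\sum_j\Delta a_j\int_0^u\xi_j'^2+\sum_l\Delta b_l\int_0^u\zeta_l'^2+\frac{\eta\eta'\rho}{2}\sum_{j,l}(\Sigma-\Sigma')_{jl}\Phi_{jl}(u).\tag{5}$$
The first and third terms are at most $C\rho$ in absolute value. In the second, a complete cell contributes $\Delta b_l\,\eta^2h^3\int\Phi'^2$. By (4), the complete blocks together contribute at most $CK^2h^3\rho\le C\rho$. The remaining partial block contributes at most $Ch^3\theta\sqrt M\le C\rho$. Thus (5) is bounded by $C\rho$.

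For a lower bound, rescale a cell to $[0,1]$. On it, the first two terms of (5), plus any constant, lie in the span of $1$, $x$ and $\int_0^x\Phi'^2$. The function $\Phi$ is not in this span. Otherwise $\Phi'=c'+c''\Phi'^2$ for some reals $c',c''$, so the continuous function $\Phi'$ would take at most two values and be constant.

Consequently, whatever constant is subtracted from (5), each cell with $\Sigma_{jl}\ne\Sigma'_{jl}$ contributes at least $ch\rho^2$ to its squared norm. There are at least $N/4$ such cells, so $|H_{G_\Sigma}-H_{G_{\Sigma'}}|_*\asymp\rho$.

Apply Lemma 2 with $\omega=T_{G_\Sigma}'+T_{G_{\Sigma'}}'$. The admissible regression functions $f_\Sigma=T_{G_\Sigma}-\bar T_{G_\Sigma}$ then satisfy
$$c\rho\le\|f_\Sigma-f_{\Sigma'}\|\le C\rho,$$
with constants independent of $c_1$.

**Step 5: testing.** The laws of $(u_i,y_i)_{i\le s}$ have pairwise divergence at most $Cs\rho^2=Cc_1N$. By Fano's inequality [17], every rule for identifying $\Sigma$ has worst-case error probability at least
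$$1-\frac{Cc_1N+\log2}{N/16}\ge\frac12,$$
for small $c_1$ and large $D$. Applying this to the $f_\Sigma$ nearest to the estimator of Lemma 1 gives $R_{n,s}\ge c\rho^2\ge cD/s$.

For directed graphs, use this construction with $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$. Replace $\phi$ by the balanced curve $(\phi,J\phi)$, and $S$ by $\mathrm{diag}(S,-S)$. Since $e^{-S/2}J=Je^{S/2}$, every arclength is multiplied by $\sqrt2$. Since $pq\le d(d+1)/2\le3pq$ for $d\ge2$, the same bound follows. ∎

### 7.4 The size of the family of arclength functions

Fix a model in $\Theta$. Let $\phi=Q^{-1}\psi$ be the balanced curve from (A3), and let $v=\phi'$. Then $L\asymp1$, the curve is bounded, $\kappa^{-1}\le\|v(t)\|\le\kappa$, and $v$ is $C$-Lipschitz. Also $|t-t'|\le C\|\phi(t)-\phi(t')\|$. Define
$$\mathcal F=\{a+bT_G:\ a\in\mathbb R,\ |b|\le C_0,\ G\in\mathcal G\}.$$
Since $Q^TQ\in\mathcal G$ and $T_{Q^TQ}(t)=t$, this family contains $f^*(t)=\alpha+\beta t$.

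**Lemma 3.** *For every integer $N\ge1$ there is a linear space $V$, of dimension at most $3N+1$, such that*
$$\sup_{f\in\mathcal F}\mathrm{dist}(f,V)^2\le CN^{-5}\min(1,d/N).$$

**Proof.** For $f=a+bT_G$, we have $f''=(v')^Tw$ almost everywhere, where $w=bGv/\|v\|_G$. The function $w$ is bounded by $C$ and is $C$-Lipschitz.

We claim that $f''\in V_0+\mathcal Rz$ for some $z$ of norm at most $C$ in a Hilbert space. Here the linear space $V_0$ and the operator $\mathcal R$ do not depend on $f$, and
$$\dim V_0\le N,\qquad\|\mathcal R\|_F^2\le C\min(1,d/N).$$

If $N<d'$, take $V_0=0$ and $z=(w(0),w')\in\mathbb R^{d'}\oplus L^2([0,L];\mathbb R^{d'})$. Set
$$\mathcal R(z_0,z_1)(t)=v'(t)^T\Big(z_0+\int_0^tz_1\Big).$$
Then $\|\mathcal R\|_F^2\le C\int_0^L(1+t)\|v'(t)\|^2dt\le C$.

If $N\ge d'$, divide $[0,L]$ into $K=\lfloor N/d'\rfloor$ equal blocks, and let $\underline t$ be the left endpoint of the block containing $t$. Then
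$$f''(t)=v'(t)^Tw(\underline t)+v'(t)^T\int_{\underline t}^tw'.$$
The first term lies in a fixed space $V_0$ of dimension at most $Kd'\le N$. The second defines $\mathcal Rz$ with $z=w'$, and $\|\mathcal R\|_F^2\le C\int_0^L(t-\underline t)\|v'(t)\|^2dt\le C/K$. This proves the claim.

Now take the knots $jL/N$, $0\le j\le N$. Let $\mathcal Ph$ be the function that vanishes at the knots and has second derivative $h$ between them. The Poincaré inequality gives $\|\mathcal P\|\le CN^{-2}$, and $f-\mathcal Pf''$ is a continuous linear spline.

Let $V$ be spanned by these splines, by $\mathcal PV_0$, and by the first $N$ left singular vectors of $\mathcal{PR}$. The square of the next singular value is at most $\|\mathcal{PR}\|_F^2/N\le CN^{-5}\min(1,d/N)$. ∎

**Lemma 4.** *If $e^2\ge D/s$ and $R\ge1$, then an $e$-separated subset of $\mathcal F$ contained in an $L^2$ ball of radius $Re$ has at most $(2R)^{CD}$ elements.*

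**Proof.** Suppose first that $D=s^{1/6}$ or $D=(sd)^{1/7}$. Then $D/s$ equals $D^{-5}$ or $dD^{-6}$, respectively. Lemma 3 with $N=\lceil CD\rceil$ puts $\mathcal F$ within $e/4$ of a space of dimension at most $CD$. The projections of our subset are $e/2$-separated, and a volume comparison finishes the proof.

Now suppose $D=m+2$. We first prove the following claim: for any $\delta>0$, a subset of $\mathcal F$ whose pairwise $|\cdot|_*$-distances lie in $[\delta/2,2\delta]$ has at most $\exp(CD)$ elements.

At most one element has $|f|_*<\delta/4$, and we discard it. The remaining values of $|f|_*$ agree within a factor of $9$. Since $|a+bT_G|_*\asymp|b|$, the remaining $|b|$ are comparable to a single number $b_0$. Keep at least half of the elements, so that all their $b$ have the same sign.

For two retained functions,
$$(H_{b_1^2G_1}-H_{b_2^2G_2})'=(f_1'+f_2')(f_1'-f_2').$$
Lemma 2 with $\omega=(f_1'+f_2')/b_0$ gives $|H_{b_1^2G_1}-H_{b_2^2G_2}|_*\asymp b_0\delta$. After centering and a common rescaling, the functions $H_{b^2G}$ become points $z_1,\dots,z_P$ of $L^2$ with pairwise distances in $[c,1]$.

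We can write $b^2G=xI+YY^T-ZZ^T$ with $x\in\mathbb R$ and $Y,Z\in\mathbb R^{d'\times k}$. So the $z_i$ lie in the image of one quadratic map in $\nu=1+2d'k\le CD$ variables.

We count them by a rank argument of the kind used by Alon [18]. For a positive integer $\gamma$, consider the symmetric matrix
$$\Gamma_{ij}=(1-\|z_i-z_j\|^2)^{\gamma\nu}.$$
Each column is the evaluation of a polynomial of degree at most $4\gamma\nu$ in $\nu$ variables at the same $P$ points. Hence
$$\mathrm{rank}\,\Gamma\le\binom{\nu+4\gamma\nu}{\nu}\le(15\gamma)^\nu .$$
The inequality $(\mathrm{tr}\,\Gamma)^2\le\mathrm{rank}(\Gamma)\|\Gamma\|_F^2$ now gives
$$P^2\le(15\gamma)^\nu\big(P+P^2(1-c^2)^{2\gamma\nu}\big).$$
Choose the constant $\gamma$ so that $15\gamma(1-c^2)^{2\gamma}\le1/2$. Then $P\le2(15\gamma)^\nu$, which proves the claim.

By the claim, every subset of $\mathcal F$ of $|\cdot|_*$-diameter at most $2\delta$ splits into at most $\exp(CD)$ pieces of diameter at most $\delta$. Iterating, the given ball splits into $(2R)^{CD}$ pieces of $|\cdot|_*$-diameter at most $e/4$. Split the range of the means into $\lceil8R\rceil$ intervals of length at most $e/4$. Each resulting piece contains at most one point of an $e$-separated set. ∎

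### 7.5 Learning the family from the graph

We keep the notation of Section 7.4, and assume that $n\ge d$ and that $n$ exceeds a large constant.

**Lemma 5.** *With probability at least $1-C/n$, there is a matrix $U$ with orthonormal columns such that $\max_i\|\hat x_i-U\phi(t_i)\|\le Cn^{-1/24}=C\lambda^2$.*

**Proof.** We treat the vector computed from $A$. In the directed case the same argument applies to $A^T$, and $U$ is block diagonal.

Put $a(t)=\phi^{\rm out}(t)$ and $a_i=a(t_i)$. Let $Y$ have rows $a_i^T$, and let $\Lambda$ be the common second moment matrix of $\phi^{\rm out}(t_1)$ and $\phi^{\rm in}(t_1)$. Set $W_0=Y\Lambda Y^T/n$ and $\delta_n=(\log n/n)^{1/2}$.

For $i\ne j$, given $t_i$ and $t_j$, the products $A_{il}A_{jl}$ with $l\ne i,j$ are independent Bernoulli variables with mean $a_i^T\Lambda a_j$. By Hoeffding's inequality, with probability at least $1-C/n$, all off-diagonal entries of $n(W-W_0)$ are at most $C\delta_n$ in absolute value. The diagonal entries are bounded. Therefore
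$$\|W-W_0\|_F+\sqrt n\max_i\|(W-W_0)e_i\|\le C\delta_n,\qquad\sqrt n\,\|We_i\|\le1.\tag{6}$$
The $a_i$ are bounded, so $\mathbb E\|Y^TY/n-\Lambda\|_F^2\le C/n$. The bounded differences inequality then gives $\|Y^TY/n-\Lambda\|_F\le C\delta_n$ with probability at least $1-C/n$.

We use two standard inequalities for positive semidefinite matrices [19]:
$$\|\chi(X)-\chi(X')\|_F\le\mathrm{Lip}(\chi)\|X-X'\|_F,\qquad\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}.$$
Take $\chi(x)=(x+\tau)^{-3/4}$. By (6), $\hat x_i$ is within $C\tau^{-7/4}\delta_n$ of $\sqrt n\,\chi(W_0)W_0e_i$.

Write the polar decomposition $Y\Lambda^{1/2}/\sqrt n=UZ^{1/2}$, with $U^TU=I_d$. Then $W_0=UZU^T$ and $\|Z-\Lambda^2\|_F\le C\delta_n$. Also
$$\sqrt n\,\chi(W_0)W_0e_i=U\chi(Z)Z^{1/2}\Lambda^{1/2}a_i .$$
This is within $C(\tau^{-7/4}\delta_n+\tau^{-3/4}\delta_n^{1/2})$ of $U(I-E)a_i$, where $E=I-\chi(\Lambda^2)\Lambda^{3/2}$.

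On an eigenvector of $\Lambda$ with eigenvalue $\mu$, the eigenvalue of $E$ lies in $[0,\tau/(\mu^2+\tau)]$. Hence $\|E\|\le1$ and $\|E\Lambda E\|\le\tau^{1/2}$.

Given $t$, choose a subinterval of $[0,L]$ of length $L\tau^{1/6}$ containing it. Let $\bar a$ be the conditional mean of $a(t_1)$ on this interval. Then $\|a(t)-\bar a\|\le C\tau^{1/6}$. For every unit vector $z$, Jensen's inequality gives
$$(z^TE\bar a)^2\le C\tau^{-1/6}z^TE\Lambda Ez\le C\tau^{1/3}.$$
So $\|Ea(t)\|\le C\tau^{1/6}$ for all $t$. With $\tau=n^{-1/4}$, each of the errors above is at most $Cn^{-1/24}$. ∎

The next lemma adapts the shortest path arguments of [5, 14], uniformly in the metric.

**Lemma 6.** *With probability at least $1-C/n$, the localization graph is connected and, for all $G\in\mathcal G$ and all $i,j$,*
$$\Big|\hat d_G(i,j)-|T(t_i)-T(t_j)|\Big|\le C\lambda,\qquad\text{where }T=T_{U^TGU}.$$
*Moreover, $t_o$ is within $C\lambda$ of $0$ or $L$.*

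**Proof.** Assume the event of Lemma 5, and that every subinterval of $[0,L]$ of length $\lambda^2$ contains some $t_i$. The second event fails with probability at most $C\lambda^{-2}\exp(-cn\lambda^2)\le C/n$.

Nodes with $|t_i-t_j|\le c\lambda$ are adjacent, and adjacent nodes satisfy $|t_i-t_j|\le C\lambda$. For adjacent nodes, both $\|\hat x_i-\hat x_j\|_G$ and $|T(t_i)-T(t_j)|$ are within $C\lambda^2$ of $|t_i-t_j|\,\|Uv(t_i)\|_G$. Any two nodes are joined by a path that is monotone in $t$ and has at most $C/\lambda$ edges. Summing along this path gives the upper bound on $\hat d_G$.

For the lower bound, take a shortest path with the fewest edges. Nodes two steps apart on it are not adjacent, by the triangle inequality. So any two consecutive edges have total length at least $\lambda/\kappa$, and the path has at most $C/\lambda$ edges. Summing along it gives the lower bound.

Finally, $T_I'\ge\kappa^{-1}$, so a pair maximizing $\hat d_I$ must lie within $C\lambda$ of the two ends. ∎

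### 7.6 Proof of Theorem 3(B)

The loss is bounded, so we may assume that $s$ and $n$ are large. We may also discard events of probability at most $C/s$.

Work on the event of Lemma 6. If $G\in\mathcal G$, then $U^TGU\in\mathcal G$. Hence every $\tilde f\in\hat{\mathcal F}$ has a *companion* $f\in\mathcal F$ with
$$\max_i|\tilde f(i)-f(t_i)|\le C\lambda .$$
Taking $G=I+U(Q^TQ-I)U^T$ shows that some member of $\hat{\mathcal F}$ is this close to $f^*$. If $t_o$ is near $L$, the required coefficients are $a=\alpha+\beta L$ and $b=-\beta$, which are allowed. From now on we identify a function on $[0,L]$ with its values at the nodes when taking empirical norms.

Divide $[0,L]$ into $\lceil\sqrt s\rceil$ equal bins. By Chernoff's inequality and $n\ge2s$, with probability at least $1-C/s$ every bin contains a fraction $\asymp s^{-1/2}$ of the labeled nodes, and likewise of the unlabeled nodes. Any difference of members of $\mathcal F$ is $C$-Lipschitz, so it is uniformly within $Cs^{-1/2}$ of a function that is constant on each bin. For such a difference $h$,
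$$\|h\|_{(1)}\le C\big(\|h\|_{(2)}+s^{-1/2}\big),\tag{7}$$
where the two norms are any two of $\|\cdot\|$, $\|\cdot\|_s$, and the root mean square over the unlabeled nodes.

Condition on the positions, the graph and the random ordering. Then $\mathcal N$ is fixed, and the errors $\epsilon_i$ remain independent Gaussians. We finish with the local entropy argument of Le Cam and Birgé [20, 21].

We have $\lambda+s^{-1/2}\le2\varepsilon/C_1$. For large $C_1$, (7) shows that the companions of the points of $\mathcal N$ are $c\varepsilon$-separated in $L^2$, and that $c\varepsilon\ge(D/s)^{1/2}$. Lemma 4 and (7) then give
$$\#\{\tilde f\in\mathcal N:\|\tilde f-f^*\|_s\le R\varepsilon\}\le(2R)^{CD}\qquad(R\ge1).$$
By maximality of $\mathcal N$, some $\tilde f_0\in\mathcal N$ has $\|\tilde f_0-f^*\|_s\le2\varepsilon$.

Suppose $\tilde f\in\mathcal N$ has $\|\tilde f-f^*\|_s=x\ge6\varepsilon$. It can be selected only if
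$$\frac2s\sum_{i\le s}\epsilon_i\big(\tilde f(i)-\tilde f_0(i)\big)\ge x^2-4\varepsilon^2\ge\frac{8x^2}9 .$$
The left side is a centered Gaussian with standard deviation at most $8\sigma x/(3\sqrt s)$. So this has probability at most $\exp(-sx^2/(18\sigma^2))$. Since $s\varepsilon^2\ge D\ge1$, for all integers $R$ above a constant,
$$\mathbb P\big(R\varepsilon\le\|\hat f-f^*\|_s<(R+1)\varepsilon\big)\le(2R+2)^{CD}\exp\Big(-\frac{R^2D}{18\sigma^2}\Big)\le\exp(-cR^2).$$
It follows that the conditional expectation of $\|\hat f-f^*\|_s^2$ is at most $C\varepsilon^2$.

Applying (7) to the companion of $\hat f$ gives the same bound for the mean squared error over the unlabeled nodes. Truncation cannot increase this error. The model is exchangeable and the unlabeled nodes were ordered at random, so they all have the same unconditional risk. The risk at node $r$ is therefore at most
$$C\varepsilon^2+C/s\le C(D/s+n^{-1/24}).\qquad∎$$

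**Proof of Corollary 1.** If $n\ge s^{24}$, then $n^{-1/24}\le D/s$, so the two parts of Theorem 3 match. The listed cases follow by comparing the three terms in $D$. ∎
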